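# The $\sqrt{n\log n}$ Threshold for Sublinear Planted Clique Detection by Adaptive Low-Degree Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A clique of size $k$ planted in a random graph on $n$ vertices can be detected in time $\tilde O(n^{3/2})$ once $k$ exceeds a large multiple of $\sqrt{n\log n}$. For $\sqrt n\le k=o(\sqrt{n\log n})$ the problem is still solvable in polynomial time, but the known efficient algorithms read $n^{2-o(1)}$ entries of the adjacency matrix. Mardia, Asi and Chandrasekher asked whether this jump is inherent. Mardia, Verchand and Wein, who proved low-degree lower bounds for non-adaptive queries and polynomially larger cliques, left it open too. We show that the jump is inherent in the low-degree model, even when the queries are chosen adaptively by an arbitrary rule. For every fixed $\gamma\in(3/2,2)$, algorithms of degree $O(\log n)$ with $n^\gamma$ queries fail if $k=o(\sqrt{n\log n})$ and succeed if $k=\Omega(\sqrt{n\log n})$. This follows from a tight trade-off. With $n^2e^{-\Lambda}$ queries, the degree required is $\Theta(\Lambda\log(\Lambda n/k^2))$ throughout the range $C(k^2/n+\log\log n)\le\Lambda\le(1/2-\varepsilon)\log n$. The main tool is a higher-order form of the Schramm–Steif revealment inequality.

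## 1 Introduction

When a data matrix is large, one would like to test it for hidden structure while reading only a small part of it. The basic model for this task is the *planted clique* problem. A graph is drawn from $G(n,1/2)$, a random set of $k$ vertices may have been turned into a clique, and the learner must decide whether this happened. The problem is also the standard source of computational lower bounds in statistical learning, for example for sparse PCA [Berthet and Rigollet, 2013] and submatrix detection [Ma and Wu, 2015]. It is solvable in polynomial time when $k=\Omega(\sqrt n)$ [Alon et al., 1998].

Mardia et al. [2020] began the study of sublinear-time algorithms for this problem. Their running time is $\tilde O(n^{3/2})$ when $k$ is a large multiple of $\sqrt{n\log n}$. For $\omega(\sqrt{n\log\log n})=k=o(\sqrt{n\log n})$ it is $\tilde O(n^2e^{-k^2/(24n)})$, which is $n^{2-o(1)}$. Their first open problem asks whether time $O(n^{2-\varepsilon})$ is possible for $k=o(\sqrt{n\log n})$. Mardia et al. [2024] proved that non-adaptive low-degree algorithms need $(n/k)^{3-o(1)}$ queries when $k$ is polynomially larger than $\sqrt n$. Their first open problem is the detection version of the same question. Their second asks for lower bounds that allow adaptive queries.

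To see the size of the gap, take $k=\sqrt n\,(\log n)^{1/4}$. If the whole graph is available, counting its edges detects the clique. If computation is free, $\tilde O(n)$ queries suffice [Rácz and Schiffer, 2020]. Known efficient algorithms need $n^{2-o(1)}$ queries, while a lower bound of the form $(n/k)^3$ cannot exceed $n^{3/2}$. Our goal is to determine the correct exponent in the low-degree model.

We show that the exponent is $2$. The proof sorts the monomials of the likelihood ratio by the size of their largest matching. Monomials without a large matching have little total weight when $k^2/n=o(\log n)$. Monomials with a large matching have much more weight, but an algorithm that reads a small fraction of the graph rarely reads a whole matching. The main difficulty is to use this fact when the queries depend on earlier answers.

We make three contributions. First, we extend the model of Mardia et al. [2024] to randomized adaptive algorithms, and prove a revealment inequality that controls them. Second, we prove a lower bound on the degree for a range of query budgets. It implies that logarithmic degree requires $n^{2-o(1)}$ queries when $k=o(\sqrt{n\log n})$. Third, we give a non-adaptive algorithm, $\mathtt{CoNeighbor}$, whose degree matches the lower bound up to a constant factor.

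The lower bound is unconditional, but it applies to a class of algorithms and not to all polynomial-time algorithms. Section 4 explains why a reduction from the usual planted clique conjecture is unlikely to replace it.

Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $N=\binom n2$. We identify a graph $H$ on $[n]$ with its edge set, so $|H|$ is its number of edges. The set of its non-isolated vertices is $V(H)$, and the size of its largest matching is $\nu(H)$.

## 2 Setting

The input is a vector $x\in\{-1,1\}^N$ indexed by pairs of vertices, where $1$ denotes an edge. Under $P_0$ it is uniform. Under $P_1$, a uniformly random set $S$ of $k$ vertices is drawn, $x_e=1$ for all pairs $e\subseteq S$, and the other entries are independent and uniform. We assume $k\ge\sqrt n$. Norms $\|\cdot\|_p$ are taken under $P_0$, together with any randomness of the algorithm.

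The monomials $\chi_H(x)=\prod_{e\in H}x_e$ form an orthonormal basis under $P_0$, and we write $f=\sum_H\hat f(H)\chi_H$. With $\rho=k/n$,
$$
p_H:=\mathbb E_1\chi_H=\Pr(V(H)\subseteq S)\le\rho^{|V(H)|}. \tag{1}
$$

A *$Q$-query algorithm* draws a random seed and reads at most $Q$ distinct entries of $x$. Each query may depend arbitrarily on the seed and the earlier answers. We denote the set of queried pairs by $M$. The *transcript* $T$ consists of the seed, the queries and the answers. The output is a real function $Z$ of $T$ with $\mathbb E_0Z^2<\infty$.

The *mean function* of the algorithm is $f(x)=\mathbb E[Z\mid x]$. The algorithm has *type $(D,t)$* if
$$
\hat f(H)\neq0\quad\Longrightarrow\quad |H|\le D\ \text{ or }\ \nu(H)\le t .
$$
It has *degree* at most $D$ if it has type $(D,0)$, and *width* at most $t$ if it has type $(0,t)$. This definition covers the following algorithms.

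- A polynomial of degree $D$ in a fixed set of $Q$ entries has degree at most $D$. This is the model of Mardia et al. [2024].
- An unbiased estimator of a polynomial of degree $D$ has degree at most $D$, however its samples are chosen. Adaptive importance sampling is an example.
- Suppose there are $O(1)$ rounds, and in each round pairs are queried independently with probabilities that are constant-degree polynomials in the entries seen so far (unseen entries count as $0$). If the output is a polynomial of degree $O(\log n)$ in the entries seen, then the algorithm has degree $O(\log n)$. Indeed, averaging out one round multiplies the degree by a constant.
- A sum of arbitrary functions, each depending on $t$ rows of the adjacency matrix, has width at most $t$. For instance, the number of sampled vertices whose degree exceeds a threshold has width $1$.

We use the usual notion of success for low-degree tests. A sequence of algorithms *weakly separates* $P_0$ and $P_1$ if $\mathbb E_1Z\ne\mathbb E_0Z$ and
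$$
\max\{\operatorname{Var}_0Z,\operatorname{Var}_1Z\}=O\big((\mathbb E_1Z-\mathbb E_0Z)^2\big).
$$
It *strongly separates* them if this holds with $o(\cdot)$ in place of $O(\cdot)$. By Chebyshev's inequality, strong separation gives a test with vanishing error.

## 3 $\mathtt{CoNeighbor}$ Algorithm

Algorithm 1 reads a set of rows against a set of columns. It looks for $\tau$ rows that have too many common neighbors.

---

**Algorithm 1** $\mathtt{CoNeighbor}$, with inputs $n,k,Q$ and $\varepsilon\in(0,1/2)$.

*// Initialization*

1. $s\gets k^2/n$, $\ \Lambda\gets\log(n^2/Q)$
2. $\tau\gets\lceil2\log_2(2+800\Lambda/(\varepsilon s))\rceil$, $\ \ell\gets\lceil6\Lambda\rceil$, $\ w\gets2^\tau-1$
3. $a\gets\lfloor Q/(\tau n)\rfloor$, $\ b\gets\lfloor n/(2\ell)\rfloor$, $\ \mu\gets(a\rho)^\tau(\rho w)^\ell$
4. Fix disjoint vertex sets: row blocks $B_1,\dots,B_\tau$ of size $a$, and column blocks $V_1,\dots,V_\ell$ of size $b$

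*// Queries*

5. Read $x_{uv}$ for every row $u$ and every column $v$

*// Counting common neighbors*

6. **for** every set $I$ that consists of one row from each row block **do**
7. $\quad$ **for** every $J\subseteq I$ **do** $\ \Phi_J\gets\prod_{j=1}^{\ell}\frac1b\sum_{v\in V_j}Y_J(v)$, where $Y_J(v)=\prod_{u\in J}(1+x_{uv})-1$
8. $\quad\Psi_I\gets\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Phi_J$

*// Decision*

9. Output $Z\gets\sum_I\Psi_I$, and report a clique if $Z>\mu/2$

---

The variable $Y_I(v)$ is a centered and rescaled indicator that $v$ is adjacent to all of $I$. If $I$ lies in the clique, then restricting to its common neighbors keeps all clique columns and about a $2^{-\tau}$ fraction of the others. This multiplies the signal-to-noise ratio by about $2^\tau$. The device is due to Alon et al. [1998], and reading only a sample of rows follows Mardia et al. [2020]. All choices of $I$ share the same queries, so trying them costs time but no further queries.

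The product over $\ell$ column blocks amplifies the signal. The inclusion–exclusion in line 8 removes the monomials that miss a row of $I$, which keeps the variance small. The algorithm makes $\tau a\ell b\le Q$ non-adaptive queries. It has degree at most $\tau\ell$, width at most $\tau$, and running time $n^{O(\tau)}$.

## 4 Analysis

Two quantities govern the problem:
$$
s=\frac{k^2}{n}\ge1,\qquad \Lambda=\log\frac{n^2}{Q}.
$$
The first is the signal-to-noise ratio in the degree of a single clique vertex. The second measures the saving in queries. A budget of $n^{2-\varepsilon}$ corresponds to $\Lambda=\varepsilon\log n$. Our main result shows that the required degree exceeds $\Lambda$ by an unbounded factor as soon as $\Lambda/s\to\infty$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, $Q\ge1$ and $\Lambda\ge C(s+\log\log n)$. Set*
$$
t=\Big\lfloor\tfrac15\log(\Lambda/s)\Big\rfloor,\qquad D=\Big\lfloor\tfrac1{20}\Lambda t\Big\rfloor .
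$$
*Then every $Q$-query algorithm of type $(D,t)$ satisfies*
$$
|\mathbb E_1Z-\mathbb E_0Z|\le e^{-\Lambda/4}\sqrt{\operatorname{Var}_0Z}.
$$

Both $D$ and $t$ are of the right order.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. Suppose that $\sqrt n\le k\le n^{2/3}$, $\Lambda\to\infty$ and $\Lambda\le(1/2-\varepsilon)\log n$. Then $\mathtt{CoNeighbor}$ strongly separates $P_0$ and $P_1$, and its decision has vanishing error. Its width is at most $\tau=O_\varepsilon(\log(2+\Lambda/s))$ and its degree is $O(\Lambda\tau)$.*

Where both theorems apply, the least degree that permits separation is $\Theta_\varepsilon(\Lambda\log(\Lambda/s))$, and the least width is $\Theta_\varepsilon(\log(\Lambda/s))$. These orders are the same for weak and strong separation, and for adaptive and non-adaptive queries.

**Corollary 1.** *Fix $\gamma\in(3/2,2)$. Let $Q=\lceil n^\gamma\rceil$ and $\sqrt n\le k\le n^{2/3}$.*

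*(a) If $k=o(\sqrt{n\log n})$, then no sequence of $Q$-query algorithms of type $(O(\log n),O(1))$ weakly separates $P_0$ and $P_1$.*

*(b) If $k\ge c\sqrt{n\log n}$ for some constant $c>0$, then a non-adaptive polynomial-time $Q$-query algorithm of degree $O(\log n)$ strongly separates them.*

*Proof.* Here $\Lambda\sim(2-\gamma)\log n$. In case (a), Theorem 1 applies for large $n$, with $t\to\infty$ and $D/\log n\to\infty$. In case (b), Theorem 2 applies with $\varepsilon=\gamma-3/2$ and $\tau=O(1)$. ∎

For $k=o(\sqrt{n\log n})$, Corollary 1 raises the exponent in the lower bound from $3/2$ to the optimal value $2$. In the example of the introduction, degree $1$ suffices on the whole graph, while $n^{1.99}$ queries require degree $\Theta(\log n\log\log n)$. Theorem 1 also shows that algorithms of bounded width need $n^2e^{-O(k^2/n)}$ queries when $k^2/n\ge\log\log n$. This agrees with the running time of Mardia et al. [2020] up to the constant in the exponent.

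Theorem 2 indicates why we work in a restricted model. Throughout case (a), $\mathtt{CoNeighbor}$ succeeds with $n^\gamma$ queries in time $n^{O(\log\log n)}$. Suppose a polynomial-time black-box reduction turned every such test into a test for cliques of size $n^{1/2-\Omega(1)}$. Those cliques would then be detectable in time $n^{O(\log\log n)}$, whereas the best known time is $n^{\Theta(\log n)}$.

The step that handles adaptivity is the following inequality, which holds for any query algorithm on $N\ge2$ uniform bits. Schramm and Steif [2010] showed that a transcript explains little of a low-degree polynomial when every *single* variable is rarely queried. We need a gain that reflects the much smaller probability of querying *$r$ given variables together*.

**Lemma 1.** *Let $1\le r\le D$, and let $g$ be a polynomial of degree at most $D$. Suppose that every $H$ with $\hat g(H)\ne0$ contains a set $F(H)$ of $r$ variables with $P_0(F(H)\subseteq M)\le\beta$. Then*
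$$
\big\|\mathbb E_0[g\mid T]\big\|_2^2\le e\,3^D\,\big(11r(D+1)\log N\big)^r\,\big(\sqrt\beta+2N^{-r}\big)\,\|g\|_2^2 .
$$

It is essential that the logarithmic factor has exponent $r$ and not $D$. For $D$ of order $\log n$, a factor $(\log N)^D$ would be superpolynomial.

*Proof.* We reduce to polynomials of degree exactly $r$ by revealing most variables for free. Let $W$ contain each variable independently with probability $1/(D+1)$. For $H$ in the support of $\hat g$,
$$
q_H:=\Pr\big(H\cap W=F(H)\big)\ge(D+1)^{-r}\Big(1-\frac1{D+1}\Big)^{D}\ge\frac{1}{e(D+1)^r}.
$$
Define
$$
g_W=\sum_{H:\ H\cap W=F(H)}\frac{\hat g(H)}{q_H}\,\chi_H .
$$
Then $\mathbb E_W\,g_W=g$, and
$$
\mathbb E_W\|g_W\|_2^2=\sum_H\frac{\hat g(H)^2}{q_H}\le e(D+1)^r\|g\|_2^2. \tag{2}
$$
Two applications of Jensen's inequality give
$$
\big\|\mathbb E_0[g\mid T]\big\|_2^2\le\mathbb E_W\big\|\mathbb E_0[g_W\mid T,x_{W^c}]\big\|_2^2. \tag{3}
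$$

Fix $W$ and write $g_W=\sum_Fc_F(x_{W^c})\chi_F$. The sum runs over sets $F\subseteq W$ of size $r$ with $P_0(F\subseteq M)\le\beta$. Each $c_F$ has degree at most $D$, and $\sum_F\|c_F\|_2^2=\|g_W\|_2^2$.

Once the seed and $x_{W^c}$ are fixed, the algorithm is a decision tree on $x_W$, and $g_W$ is homogeneous of degree $r$. We apply Lemma 2 of Appendix C and average, which gives
$$
\big\|\mathbb E_0[g_W\mid T,x_{W^c}]\big\|_2^2\le(11r\log N)^r\sum_F\mathbb E_0\Big[c_F^2\big(\mathbf 1\{F\subseteq M\}+2N^{-r}\big)\Big]. \tag{4}
$$
Bonami's inequality states that $\|c\|_4\le3^{D/2}\|c\|_2$ for every polynomial $c$ of degree at most $D$ in uniform bits [O'Donnell, 2014, Chapter 9]. Together with Cauchy–Schwarz, it gives
$$
\mathbb E_0\big[c_F^2\,\mathbf 1\{F\subseteq M\}\big]\le\|c_F\|_4^2\sqrt\beta\le3^D\sqrt\beta\,\|c_F\|_2^2 .
$$
Substituting this into (4), and then using (3) and (2), proves the lemma. ∎

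*Outline of the proof of Theorem 1.* Let $g$ be the nonconstant part of the likelihood ratio on the monomials allowed by type $(D,t)$. It suffices to bound $\|\mathbb E_0[g\mid T]\|_2$. After a random relabeling of the vertices, a fixed matching of size $r$ is fully queried with probability about $e^{-\Lambda r}$ or less.

The monomials with $\nu(H)\le t$ have total weight at most $e^{\Lambda/100}$. The single factor $e^{-\Lambda}$ from the Schramm–Steif inequality is enough for them. The monomials with $\nu(H)=r>t$ and at most $D$ edges have total weight at most $e^{0.06\Lambda r}$. For these, Lemma 1 gains about $e^{-\Lambda r/2}$. Its cost $3^D$ is affordable because $D\le\Lambda r/20$. The full proof is in Appendix A, and Theorem 2 is proved in Appendix B.

## 5 Related Work

The closest work is that of Mardia et al. [2024]. For $k=\Theta(n^{1/2+\delta})$ with constant $\delta\in(0,1/2)$, they show that polynomials of degree $o(\log^2n)$ cannot weakly separate on a fixed set of $O(n^\gamma)$ entries when $\gamma<3(1/2-\delta)$. They also give a matching upper bound. Our results concern the window above $\sqrt n$ that their theorem does not cover, where the exponent is different. They also allow adaptive queries in that window. Mardia et al. [2020] derive a lower bound of $n^{3-o(1)}/k^3$ from the planted clique conjecture, for non-adaptive algorithms with rectangular query sets. That bound does not restrict the degree, but it does not exceed $n^{3/2}$ for $k\ge\sqrt n$.

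With unlimited computation, the adaptive query complexity of detection is $\tilde\Theta(n^2/k^2)$ [Rácz and Schiffer, 2020]. Huleihel et al. [2021] extend this to planted dense subgraphs, and Huleihel [2026] studies general planted subgraphs under non-adaptive queries. With the whole graph available, the scale $\sqrt{n\log n}$ first appeared in the degree algorithm of Kučera [1995]. Algorithms for cliques of order $\sqrt n$ that run in time $\tilde O(n^2)$ were given by Dekel et al. [2014] and by Deshpande and Montanari [2015].

The low-degree method grew out of the work of Barak et al. [2019]; see Hopkins [2018] and Kunisky et al. [2022]. For a fixed query set, the quantity $\mathbb E_0[g\mid T]$ that we bound is the usual truncated likelihood ratio on that set, minus one. Lemma 3 below is the argument of Schramm and Steif [2010]. The martingale recursion in Lemma 2 is in the spirit of the work of Girish et al. [2021] on Fourier growth. Related bounds for decision trees, which also lose a logarithmic factor per degree, are due to Tal [2020] and Sherstov et al. [2021]. We control the martingales by the method of mixtures [de la Peña et al., 2004]. Lemma 1 combines these tools with a reweighted random restriction, so that the logarithmic loss is paid only on the $r$ selected variables.

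## 6 Conclusions

We determined, up to constant factors, the degree needed to detect a planted clique of size near $\sqrt n$ from a given number of queries. In the low-degree model, $\sqrt{n\log n}$ is the threshold for saving a polynomial factor in queries, and adaptive sampling does not move it.

Our lower bound does not cover all efficient algorithms. For example, an algorithm that composes several hard thresholds may have large degree and large width. The bound is also stated for detection. A recovery algorithm yields a test with $O(\log^2n)$ further queries, but this conversion need not preserve the degree. Finally, for $k=c\sqrt{n\log n}$ with a small constant $c$, polynomial time and $n^{3/2+\varepsilon}$ queries suffice, but the best exponent of the running time remains open.

## A Proof of Theorem 1

Let $R=\Lambda/s$. The hypotheses give $C\le R\le\Lambda\le2\log n$ and $s\le\Lambda$. By the definition of $t$,
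$$
t\le\tfrac15\log\Lambda,\qquad se^{2t}\le s\,9^t\le s\sqrt R=\Lambda/\sqrt R. \tag{5}
$$
By taking $C$ large, we may assume that $\Lambda$ exceeds any given absolute constant, that $t\ge1$ and $1\le D\le\Lambda^2\le n/4$, and that
$$
\log^2\Lambda+\Lambda/\sqrt R+\log\log N\le\Lambda/100. \tag{6}
$$

We may also assume that the algorithm first relabels the vertices by a uniformly random permutation, which is part of its seed. This changes neither the law of $Z$ under $P_0$ or $P_1$ nor the type of the algorithm. Put $\delta=8e^{-\Lambda}$. By Lemma 4,
$$
P_0(F\subseteq M)\le\delta^r\quad\text{for every matching $F$ of size } r\le D. \tag{7}
$$

Let $\mathcal H$ be the family of nonempty graphs $H$ with $|H|\le D$ or $\nu(H)\le t$, and let $g=\sum_{H\in\mathcal H}p_H\chi_H$. Since the mean function $f$ has type $(D,t)$,
$$
\mathbb E_1Z-\mathbb E_0Z=\sum_{H\in\mathcal H}\hat f(H)\,p_H=\mathbb E_0[fg]=\mathbb E_0\big[(Z-\mathbb E_0Z)\,\mathbb E_0[g\mid T]\big].
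$$
The last equality uses that $\mathbb E_0g=0$ and that $Z$ is a function of $T$. By Cauchy–Schwarz, it suffices to prove
$$
\big\|\mathbb E_0[g\mid T]\big\|_2\le e^{-\Lambda/4}. \tag{8}
$$
Split $g=g_0+\sum_{t<r\le D}g_r$, where
$$
g_0=\sum_{1\le\nu(H)\le t}p_H\chi_H,\qquad g_r=\sum_{\nu(H)=r,\ |H|\le D}p_H\chi_H .
$$

**Small matchings**

Let $g_0^{(d)}$ be the homogeneous part of $g_0$ of degree $d$. By Lemma 3, by (7) with $r=1$, and by Cauchy–Schwarz with $\sum_{d\ge1}d2^{-d}=2$,
$$
\big\|\mathbb E_0[g_0\mid T]\big\|_2^2\le\Big(\sum_{d\ge1}\sqrt{d\delta}\,\big\|g_0^{(d)}\big\|_2\Big)^2\le2\delta\sum_{1\le\nu(H)\le t}2^{|H|}p_H^2 .
$$
By Lemma 5 with $z=2$, the last sum is at most $t\,s^{2t}\,3^{2t^2}\exp(s9^t)$. By (5) and (6), the logarithm of this quantity is at most $\log^2\Lambda+\Lambda/\sqrt R\le\Lambda/100$. Therefore
$$
\big\|\mathbb E_0[g_0\mid T]\big\|_2\le4e^{-0.495\Lambda}. \tag{9}
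$$

**Large matchings**

Fix $t<r\le D$ and let $z=t/r<1$. Since $z^{|H|-D}\ge1$ whenever $|H|\le D$, Lemma 5 gives
$$
\|g_r\|_2^2\le(r/t)^D\,s^{2r}\,e^{2rt}\exp(se^{2t}).
$$
We have $D\log(r/t)\le Dr/t\le\Lambda r/20$. By (5) and (6), the other three factors contribute at most $r(2.4\log\Lambda+\Lambda/\sqrt R)\le\Lambda r/100$ to the logarithm. Hence
$$
\|g_r\|_2^2\le e^{0.06\Lambda r}. \tag{10}
$$

Apply Lemma 1 to $g_r$, taking $F(H)$ to be a largest matching of $H$. By (7), we may take $\beta=\delta^r$. Since $Q\ge1$, we have $N^{-1}\le\sqrt\delta$, and so
$$
\sqrt\beta+2N^{-r}\le3\delta^{r/2}=3\cdot8^{r/2}e^{-\Lambda r/2}.
$$
Using $r(D+1)\le2\Lambda^4$, we obtain
$$
\big\|\mathbb E_0[g_r\mid T]\big\|_2^2\le3^D\,\big(600\,\Lambda^4\log N\big)^r\,e^{-\Lambda r/2}\,\|g_r\|_2^2 .
$$
Because $r>t$, the first factor is at most $e^{0.055\Lambda r}$. By (6), the second is at most $e^{0.01\Lambda r}$. Together with (10), this gives
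$$
\big\|\mathbb E_0[g_r\mid T]\big\|_2^2\le e^{-0.375\Lambda r}\le e^{-\Lambda r/3}. \tag{11}
$$

**Total**

Every $r>t$ is at least $2$. By (9), (11) and the triangle inequality,
$$
\big\|\mathbb E_0[g\mid T]\big\|_2\le4e^{-0.495\Lambda}+\sum_{r\ge2}e^{-\Lambda r/6}\le e^{-\Lambda/4}.
$$
This is (8). ∎

## B Proof of Theorem 2

We use the notation of Algorithm 1. Note that $\tau=O_\varepsilon(\log\Lambda)$, $w=O_\varepsilon(\log^2n)$ and $\ell=O(\log n)$. For large $n$ the blocks fit in $[n]$, and
$$
a\ge\frac{ne^{-\Lambda}}{2\tau},\qquad b\ge\frac n{4\ell},\qquad\ell\le7\Lambda,\qquad\rho w\le1 .
$$
Define $\theta=2/(b\rho^2w)$, $\alpha=1/(a\rho)$ and $\alpha'=1/(a\rho^2)$. The choice of $\tau$ and the bound $e^\Lambda\le n^{1/2-\varepsilon}$ give
$$
\theta\le\frac{112\Lambda}{s\,2^\tau}\le\frac\varepsilon7\,2^{-\tau/2},\qquad\alpha\le2\tau n^{-\varepsilon},\qquad\alpha'\le2\tau e^{\Lambda}. \tag{12}
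$$

Expanding the products shows that $\Phi_I=b^{-\ell}\sum_H\chi_H$. Here $H$ ranges over the graphs obtained by choosing one vertex from each column block and joining it to a nonempty subset of $I$. By inclusion–exclusion, $\Psi_I$ is the same sum restricted to graphs with $I\subseteq V(H)$. In particular, $Z$ and $Z^2$ have nonnegative Fourier coefficients.

**Means**

Clearly $\mathbb E_0Z=0$. Every monomial of $Z$ has $\tau+\ell$ vertices. Since $(\tau+\ell)^2=o(k)$, its mean under $P_1$ is $(1-o(1))\rho^{\tau+\ell}$. A uniformly random nonempty subset of $I$ misses a given row with probability at most $1/2$. So the number of monomials in $\Psi_I$ lies between $(1-\tau2^{-\ell})(bw)^\ell$ and $(bw)^\ell$. There are $a^\tau$ sets $I$, and hence
$$
\mathbb E_1Z=(1-o(1))\,\mu. \tag{13}
$$

**Conditional second moments**

Let $\mathbb E_*$ refer to the model in which each vertex joins the clique independently with probability $\rho$. Then $\mathbb E_*\chi_H=\rho^{|V(H)|}$. By (1) and the nonnegativity of the coefficients,
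$$
\mathbb E_1Z^2\le\mathbb E_*Z^2=\sum_{I,I'}\mathbb E_*[\Psi_I\Psi_{I'}].
$$
Fix $I$ and $I'$, and let $\mathbb E'$ denote $\mathbb E_*$ conditioned on which rows are in the clique.

Suppose that some row of $I\triangle I'$ is outside the clique. Then every monomial of $\Psi_I\Psi_{I'}$ contains an independent uniform bit from that row, so $\mathbb E'[\Psi_I\Psi_{I'}]=0$.

Otherwise, let $i$ be the number of rows of $I\cap I'$ outside the clique. Under $\mathbb E'$, all monomials have nonnegative means, and the columns are independent and identically distributed. Writing $Y=Y_I(v)$ and $Y'=Y_{I'}(v)$ for a single column $v$, we get
$$
\mathbb E'[\Psi_I\Psi_{I'}]\le\mathbb E'[\Phi_I\Phi_{I'}]\le\Big(\mathbb E'Y\cdot\mathbb E'Y'+\tfrac1b\,\mathbb E'[YY']\Big)^{\ell}. \tag{14}
$$
Conditioning on whether $v$ is in the clique, and using $|Y|,|Y'|\le w$, gives
$$
\mathbb E'Y=\mathbb E'Y'=\rho\,(2^{\tau-i}-1)\le\rho w2^{-i},\qquad
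\mathbb E'[YY']\le\big(2^{|I\cap I'|}-1\big)+\rho w^2. \tag{15}
$$

**Disjoint pairs**

There are at most $a^{2\tau}$ pairs with $I\cap I'=\emptyset$. For each of them, all $2\tau$ rows are in the clique with probability $\rho^{2\tau}$. By (14) and (15), these pairs contribute at most
$$
\mu^2\Big(1+\frac1{\rho b}\Big)^\ell\le\mu^2e^{4\ell^2/k}=(1+o(1))\,\mu^2 .
$$

**Overlapping pairs**

By (15), $\mathbb E'[YY']\le2w$. So the right side of (14) is at most $(\rho w)^{2\ell}(4^{-i}+\theta)^\ell$.

We sum over the choices of rows and their memberships one block at a time. In a nonzero term, each row block falls into one of three cases.

| Rows of $I$ and $I'$ in the block | Bound on choices $\times$ probability | Divided by $(a\rho)^2$ |
|---|---|---|
| different, both in the clique | $a^2\rho^2$ | $1$ |
| equal, in the clique | $a\rho$ | $\alpha$ |
| equal, outside the clique | $a$ | $\alpha'$ |

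The third case occurs in exactly $i$ blocks. The total contribution of overlapping pairs, divided by $\mu^2$, is therefore at most
$$
\big((1+\alpha)^\tau-1\big)(1+\theta)^\ell+(1+\alpha)^\tau\sum_{i=1}^{\tau}\binom\tau i(\alpha')^i\,(4^{-i}+\theta)^\ell. \tag{16}
$$
By (12), $(1+\alpha)^\tau-1=O(\tau^2n^{-\varepsilon})$ and $(1+\theta)^\ell\le e^{\varepsilon\Lambda}\le n^{\varepsilon/2}$. So the first term of (16) is $o(1)$.

For $1\le i\le\tau$, (12) gives $4^{-i}+\theta\le2^{-i/2}$. Also $2^{-\ell/2}\le e^{-2\Lambda}$. The sum in (16) is thus at most
$$
(1+\alpha'e^{-2\Lambda})^\tau-1=O(\tau^2e^{-\Lambda})=o(1).
$$
Hence the overlapping pairs contribute $o(\mu^2)$.

**Total**

We have shown that $\mathbb E_1Z^2\le(1+o(1))\mu^2$. With (13), this gives $\operatorname{Var}_1Z=o(\mu^2)$.

Different polynomials $\Psi_I$ share no monomial, so
$$
\operatorname{Var}_0Z=\sum_I\mathbb E_0\Psi_I^2\le\sum_I\mathbb E_*\Psi_I^2 .
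$$
The right side is part of the contribution of overlapping pairs, all of whose terms are nonnegative. It is therefore $o(\mu^2)$.

This proves strong separation. By Chebyshev's inequality, the threshold $\mu/2$ has vanishing error under both distributions. ∎

## C Technical Lemmas

**Lemma 2.** *Let $r\ge1$, and let $h=\sum_{|F|=r}c_F\chi_F$ be a polynomial in at most $N$ uniform bits, where $N\ge2$. For every deterministic decision tree with transcript $T$ and query set $M$,*
$$
\mathbb E\big[\mathbb E[h\mid T]^2\big]\le(11r\log N)^r\sum_Fc_F^2\,\big(\Pr(F\subseteq M)+2N^{-r}\big).
$$

*Proof.* By scaling, assume that $\sum_Fc_F^2=1$. Let $e_1,e_2,\dots$ be the queries, and let $M_j=\{e_1,\dots,e_j\}$. All processes below stay constant after the tree stops. For a set $A$ of at most $r$ variables, define
$$
X_A(j)=\sum_{F\supseteq A,\ F\setminus A\subseteq M_j}c_F\,\chi_{F\setminus A},\qquad
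K_A(j)=\sum_{F\supseteq A,\ F\setminus A\subseteq M_j}c_F^2 .
$$
The final value of $X_\emptyset$ is $\mathbb E[h\mid T]$. By Cauchy–Schwarz, $X_A(j)^2\le N^r$ always.

Let $|A|<r$. Then $X_A(0)=0$. The increment of $X_A$ at step $j$ is $0$ if $e_j\in A$, and it is $x_{e_j}X_{A\cup\{e_j\}}(j-1)$ otherwise. Put
$$
U_A(j)=\sum_{m\le j,\ e_m\notin A}X_{A\cup\{e_m\}}(m-1)^2\le N^{2r}.
$$
The bit $x_{e_j}$ is uniform given the past, and $\cosh y\le e^{y^2/2}$. So $\exp(\xi X_A-\xi^2U_A/2)$ is a supermartingale for every real $\xi$. Let $\eta=N^{-2r}$, and average over a centered Gaussian $\xi$ with variance $1/\eta$. This shows that
$$
\sqrt{\frac{\eta}{\eta+U_A}}\ \exp\Big(\frac{X_A^2}{2(\eta+U_A)}\Big)
$$
is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it stays below $N^{3r}$ with probability at least $1-N^{-3r}$. On that event, for all $j$,
$$
X_A(j)^2\le\big(\eta+U_A(j)\big)\big(6r\log N+\log(1+N^{4r})\big)\le\lambda\big(\eta+U_A(j)\big), \tag{17}
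$$
where $\lambda=11r\log N\ge1$. There are at most $N^r$ sets $A$ with $|A|<r$. So (17) holds for all of them, except on an event of probability at most $N^{-2r}$. That event contributes at most $N^{-r}$ to $\mathbb E[\mathbb E[h\mid T]^2]$.

Outside that event, we claim that for all $j$ and all $A$ with $|A|=r-i$,
$$
X_A(j)^2\le\lambda^i\big(K_A(j)+\eta u_i\big),\qquad\text{where } u_0=0,\quad u_i=1+Nu_{i-1}.
$$
For $i=0$ both sides equal $c_A^2$. For $i\ge1$, each $F$ counted in $K_A(j)$ has a unique last queried element in $F\setminus A$. Hence
$$
\sum_{m\le j,\ e_m\notin A}K_{A\cup\{e_m\}}(m-1)=K_A(j).
$$
The induction hypothesis now gives $U_A(j)\le\lambda^{i-1}(K_A(j)+N\eta u_{i-1})$, and (17) proves the claim.

Finally, take $A=\emptyset$. Since $u_r\le N^r$, outside the exceptional event we have
$$
\mathbb E[h\mid T]^2\le\lambda^r\Big(\sum_{F\subseteq M}c_F^2+N^{-r}\Big).
$$
Taking expectations and adding the contribution of the exceptional event proves the lemma. ∎

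**Lemma 3** (after Schramm and Steif [2010]). *Suppose that $P_0(e\in M)\le\delta$ for every variable $e$. If $g$ is homogeneous of degree $d\ge1$, then*
$$
\big\|\mathbb E_0[g\mid T]\big\|_2^2\le d\delta\,\|g\|_2^2 .
$$

*Proof.* Given $T$, the unqueried bits are independent and uniform. As a polynomial in those bits, $g$ has constant term $\mathbb E_0[g\mid T]$. Its coefficient on a set $H$ of size $d$ that is disjoint from $M$ is still $\hat g(H)$. By Parseval's identity,
$$
\mathbb E_0[g^2\mid T]\ge\mathbb E_0[g\mid T]^2+\sum_{H\cap M=\emptyset}\hat g(H)^2 .
$$
Taking expectations and rearranging gives
$$
\big\|\mathbb E_0[g\mid T]\big\|_2^2\le\sum_H\hat g(H)^2\,P_0(H\cap M\ne\emptyset)\le d\delta\,\|g\|_2^2. \qquad∎
$$

**Lemma 4.** *Suppose that a $Q$-query algorithm is run after a uniformly random relabeling of the vertices. Then every fixed matching $F$ of size $r\le n/4$ satisfies $P_0(F\subseteq M)\le(8Q/n^2)^r$.*

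*Proof.* Under $P_0$, the relabeled graph is independent of the permutation. Hence so is the query set $M'$ expressed in the new labels. Given $M'$, the images of the $2r$ endpoints of $F$ form a uniformly random sequence of distinct vertices. There are at least $(n/2)^{2r}$ such sequences. At most $(2Q)^r$ of them place all $r$ edges in $M'$. ∎

**Lemma 5.** *For every $z>0$ and $r\ge1$,*
$$
\sum_{H:\ \nu(H)=r}z^{|H|}p_H^2\le s^{2r}\,(1+z)^{2r^2}\exp\big(s(1+z)^{2r}\big).
$$

*Proof.* Let $A\subseteq V(H)$ be the set of the $2r$ endpoints of a largest matching of $H$. Every edge of $H$ meets $A$. By (1),
$$
p_H^2\le\rho^{4r}\rho^{2|V(H)\setminus A|}.
$$
We bound the sum by choosing $A$ first and then summing over all graphs whose edges meet $A$.

The choices of $A$, weighted by $\rho^{4r}$, contribute at most $n^{2r}\rho^{4r}=s^{2r}$. The edges inside $A$ contribute $(1+z)^{\binom{2r}2}\le(1+z)^{2r^2}$. Each vertex outside $A$ is either isolated or joined to a nonempty subset of $A$, so it contributes a factor
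$$
1+\rho^2\big((1+z)^{2r}-1\big).
$$
The product of these factors over at most $n$ vertices is at most $\exp(s(1+z)^{2r})$. ∎
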